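# Convergence of Autonomous Spectrum Balancing in Vectoring xDSL Networks Is Undecidable Under Arbitrarily Weak Crosstalk

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how far convergence criteria for autonomous projected gradient spectrum balancing in Vectoring digital subscriber line (DSL) networks can be improved. Measurements and arithmetic are assumed exact. For any exponential Diophantine equation we construct a single-carrier network of three-user Vectoring groups whose variational inequality has a unique solution. Its precoders are arbitrarily close to the identity, and its crosstalk sums are arbitrarily small. If the equation has finitely many solutions, the algorithm converges from every initial allocation under every diminishing, non-summable step-size rule. Otherwise, from a specified initial allocation and under every such rule with steps at most one, one user swings between zero and full power forever.**

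**Deciding convergence is therefore $\Sigma_2$-hard, that is, impossible even with an oracle for the halting problem. This holds for a bounded number of users. Moreover, the settling time of convergent networks admits no computable bound. The networks are worst-case constructions with one user of low signal-to-noise ratio in each group.**

## I. Introduction

Linear precoding (Vectoring) couples the transmit power constraints of DSL lines that are served by the same access node. Wolkerstorfer and Mecklenbräuker [1] model spectrum balancing under these constraints as a variational inequality (VI). They solve it by a projected gradient algorithm with diminishing step-sizes, which needs only noise measurements and never leaves the feasible set. They state that it converges to a unique allocation whenever the normalized interference coefficients at each receiver sum to less than one.

Sufficient conditions for convergence have a long history. They were derived for iterative waterfilling under decoupled constraints in [2]–[4], and extended through VI theory to coupled constraints and more general games in [5], [6]. In the other direction, waterfilling can oscillate around a unique equilibrium when interference is strong [7]. It is natural to try to close the gap between such conditions and such examples. For the algorithm of [1] we show that no computable criterion can close it. This remains so if uniqueness is guaranteed in advance and the threshold in [1] is lowered from one to any positive number.

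The closest earlier results concern general dynamical systems. Global convergence is undecidable for saturated linear recursions [8]. Reachability is undecidable for continuous-time replicator dynamics in matrix games [9], while for the corresponding discrete algorithm that work simulates only bounded computations. Very recently, Lyapunov stability [10] and global asymptotic stability [11] of polynomial vector fields were shown to be undecidable. These results do not apply to our problem, and we do not use them. Here the update is dictated by the rate function and the power constraints, and one network has to behave correctly under all step-size rules and from all initial allocations. We also obtain hardness beyond the halting problem, with failures of convergence that span a user's entire power range.

Several ingredients adapt known ideas. Players serve as arithmetic gates in [12], and fast variables track slow ones in [13]. Integrality is expressed through elementary functions in [14], and [15] makes computation by differential equations robust to errors. Our last stage is a piecewise linear excitable system in the spirit of [16].

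The paper proceeds as follows. Sections II and III fix the model and the algorithm. Section IV contains a) a three-user example showing that the uniqueness claim of [1] does not hold as stated; b) an embedding of piecewise polynomial vector fields into the algorithm, with an error of arbitrarily high order at the origin; and c) the main result, Theorem 1, which ties convergence to the finiteness of the solution set of an exponential Diophantine equation. Section V draws the consequences for convergence criteria, settling times, and VI solution sets.

## II. System Model

We use the model of [1] with a single carrier, unit gap to capacity, rate factors equal to $\log 2$, and no self-interference. User $u$ has power $p_u$ and normalized background noise $\sigma_u>0$. With normalized crosstalk coefficients $H_{uj}\ge0$, its total received power and the derivative of its negative rate are

$$x_u(p):=\sigma_u+p_u+\sum_{j\ne u}H_{uj}p_j,\qquad F_u(p):=-1/x_u(p).\tag{1}$$

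Fix a rational $\eta\in(0,1]$ and let $\beta:=\eta/16$. Every Vectoring group has three users, numbered $1,2,3$ within the group. All masks and sum-power limits equal one. The precoder power gains form the identity matrix, except for a gain $\beta$ from user 3 onto users 1 and 2. Hence the feasible set $\mathcal Q$ is a product of copies of

$$\{p\in\mathbb R_+^3\mid p_1+\beta p_3\le1,\ \ p_2+\beta p_3\le1,\ \ p_3\le1\}.\tag{2}$$

The spectrum balancing problem is to find $p^*\in\mathcal Q$ with

$$\text{(VI):}\qquad (p-p^*)^TF(p^*)\ge0,\quad\forall p\in\mathcal Q.\tag{3}$$

We call such a network *$\eta$-weak* if its data are rational and all row sums and column sums of $H$ are below $\eta$. Every $\eta$-weak network satisfies the condition [1, (18)]. The virtual network of [1] consists here of two independent copies, so it need not be considered separately.

We write $(x)_+:=\max(x,0)$ and $[x]_0^1:=\min((x)_+,1)$. Unlabeled norms are Euclidean, and $0\in\mathbb N$.

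## III. Autonomous Spectrum Balancing Algorithm

Algorithm 1 of [1] performs the update

$$p_{l+1}=\Pi_{\mathcal Q}\big(p_l-\tau_lF(p_l)\big),\qquad \tau_l>0,\quad\tau_l\to0,\quad\textstyle\sum_l\tau_l=\infty,\tag{4}$$

where the Euclidean projection $\Pi_{\mathcal Q}$ acts on each group separately. A *run* is any such sequence with $p_0\in\mathcal Q$. We set $T_l:=\sum_{i<l}\tau_i$, and a prime denotes the next iterate. For any positive step-size, the fixed points of the update are the solutions of (3).

The power of the third user of group $g$ is called its *signal* $t_g\in[0,1]$. In an *edge allocation* every group has the powers $(1-\beta t_g,1-\beta t_g,t_g)$. We identify such an allocation with its signal vector $t$.

*Observation 1:* Suppose that $1\le x_1,x_2\le4$ and $x_3\ge1$ on $\mathcal Q$ in every group. Then all VI solutions, and all iterates with $T_l\ge8$, are edge allocations. Edge allocations are mapped to edge allocations by

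$$t_g'=\Big[t_g+\frac{\tau}{1+2\beta^2}\Big(\frac1{x_3}-\frac\beta{x_1}-\frac\beta{x_2}\Big)\Big]_0^1.\tag{5}$$

*Proof:* The projection is nonexpansive, so $p_3'\ge p_3-2\tau$. Let $i\in\{1,2\}$. If the slack $1-p_i'-\beta p_3'$ is positive, then $p_i'$ can be increased within $\mathcal Q$, and optimality of the projection gives $p_i'\ge p_i+\tau/4$. Thus each slack either becomes zero or falls by at least $\tau/4-2\beta\tau\ge\tau/8$. A projection that lies on the edge is also the projection onto the edge. The edge has direction $(-\beta,-\beta,1)$, which gives (5). ■

## IV. Convergence Analysis

The construction has six steps: a) two kinds of groups that perform arithmetic, b) a network of such groups that follows a prescribed vector field, c) a real-valued test for solutions of the Diophantine equation, d) a vector field that applies this test to ever larger candidates while shrinking to the origin, e) a trigger that turns each success into a full power swing, and f) their combination.

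The constants in $O(\cdot)$ and the thresholds behind "sufficiently small" come from bounds on explicitly given functions. They can be computed from the data and do not depend on the run.

### A. Linear and Squaring Groups

Only third users will cause crosstalk. We specify a group $g$ by prescribing $x_1,x_2,x_3$ on edge allocations as affine functions of $t$. For user 1 or 2, the prescription $c+\sum_hc_ht_h$ means noise $c-1$, crosstalk coefficient $c_g+\beta$ from its own group, and coefficient $c_h$ from group $h\ne g$. For user 3 we need $c_g=1$, and the noise is $c$.

A *linear group* is given by a rational affine form $\Lambda(t)=\Lambda_1(t)-\Lambda_2(t)$. Both parts have nonnegative coefficients on the other groups' signals, and $\Lambda_2$ does not involve $t_g$. Every affine form has such a splitting. Choose a rational $\varepsilon>0$ so small that the absolute coefficients of $\varepsilon\Lambda_1$ and $\varepsilon\Lambda_2$, constants included, sum to at most $1/2$. Set

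$$x_1=x_2=3+2\beta(t_g+\varepsilon\Lambda_1),\qquad 2\beta x_3=3+2\beta(t_g+\varepsilon\Lambda_2).$$

Both right-hand sides lie in $[2.9,3.2]$, and (5) becomes

$$t_g'=[t_g+\tau\theta_g\Lambda]_0^1,\qquad\theta_g=\frac{4\beta^2\varepsilon}{(1+2\beta^2)\,x_1\,(2\beta x_3)}\in\Big[\frac{\beta^2\varepsilon}3,\frac{2\beta^2\varepsilon}3\Big].\tag{6}$$

A *squaring group* has two input groups $h,\tilde h$ and is given by

$$x_1=3+4\beta^2(t_h-\tfrac12),\quad x_2=3+4\beta^2(t_{\tilde h}-\tfrac12),\quad x_3=\frac{x_1+x_2}{4\beta}+t_g-\tfrac12.$$

Using $4x_1x_2=(x_1+x_2)^2-(x_1-x_2)^2$, we can write (5) as

$$t_g'=[t_g+\tau\theta_g(\Phi_g(t)-t_g)]_0^1,\tag{7}$$

where $\theta_g=\beta(x_1+x_2)/((1+2\beta^2)x_1x_2x_3)$ and

$$\Phi_g(t)=\frac12-\frac{2\beta^3(t_h-t_{\tilde h})^2}{3+2\beta^2(t_h+t_{\tilde h}-1)}.\tag{8}$$

For the inputs $\frac12+w$ and $\frac12-w$, this equals $\frac12-\frac83\beta^3w^2$.

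Each signal will be an input of at most one squaring group. We also take $\varepsilon$ so small that the crosstalk coefficients entering the $i$-th linear group from other groups sum to at most $2^{-i}\beta$, for $i\ge1$. Then all noise levels are positive and all crosstalk coefficients are nonnegative. Row sums are at most $5\beta$, and column sums are at most $8\beta+2\beta+\beta$. Off the edge, $x_1$ and $x_2$ are smaller than prescribed by at most one. This yields the following.

*Observation 2:* Every network built in this way is $\eta$-weak and satisfies the assumption of Observation 1.

*Remark 1:* A single linear group with $\Lambda_1=\Lambda_2=0$ has $\sigma=(2,2,3/(2\beta))$ and $H_{13}=H_{23}=3\beta$. By (6), its whole edge solves (3). Hence [1, Prop. 4 and Thm. 1] do not hold as stated. The proof there locates the eigenvalues of a nonsymmetric Jacobian, whereas monotonicity depends on its symmetric part. Theorem 1 below shows that assuming uniqueness does not repair the convergence claim.

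### B. Embedding of Vector Fields

A *max-polynomial* is a function built from coordinates and rational constants by addition, multiplication, and maximum. Let $N$ linear *state groups* encode a point $z\in\mathcal Z:=[-R,R]^N$ by $z_i=R(2t_i-1)$, where $R>0$ is rational. Their forms will be chosen last.

The state groups are followed by an ordered list of *gates*. A gate is a squaring group or a linear group with $\Lambda=\Phi_g-t_g$. In both cases its *target* $\Phi_g$ depends only on earlier signals. All gates obey (7) with $\theta_{\min}\le\theta_g\le1$ for some rational $\theta_{\min}>0$.

Define the *steady signals* $\bar t(z)$ by letting the state groups encode $z$ and setting $\bar t_g=[\Phi_g(\bar t)]_0^1$ for each gate in turn. They are Lipschitz in $z$.

*Observation 3:* After appending suitable gates, any given max-polynomial on $\mathcal Z$ is a rational affine function of $\bar t(z)$.

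*Proof:* Suppose that $w$ is represented in this way, and pick a rational $c>0$ with $|cw|\le1/2$. A gate with target $cw$ provides $(w)_+$. Two new gates with targets $\frac12\pm cw$, followed by a squaring group, provide $w^2$. Maxima and products are linear combinations of such terms. ■

*Proposition 1:* Let $f$ be a max-polynomial vector field on $\mathcal Z$ with $f(0)=0$ and with $z_if_i(z)<0$ whenever $|z_i|=R$. Let an even $m\ge2$, a rational $\delta>0$, and a list of gates be given. One can compute further gates, the state groups, and a rational $\kappa>0$ such that the following holds.

a) The VI solutions are the edge allocations $\bar t(z)$ with $f(z)=0$.

b) Every run is fast or slow. It is *fast* if $\|t_l-\bar t(0)\|\le Ce^{-\kappa T_l}$ for some $C$ depending on the run. It is *slow* if there are $l_0$ and times $0=s_{l_0}<s_{l_0+1}<\dots\to\infty$ with two properties. First, the piecewise linear curve with $z(s_l)=z_l$ avoids the origin and satisfies

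$$\|\dot z-f(z)\|\le\delta\|z\|^m\quad\text{almost everywhere.}\tag{9}$$

Second, for all $l\ge l_0$ and all gates $g$,

$$\max\Big\{\frac{s_{l+1}-s_l}{\tau_l},\ \|t_l-\bar t(z_l)\|,\ |\Phi_g(t_l)-\Phi_g(\bar t(z_l))|\Big\}\le\delta\|z_l\|^m.\tag{10}$$

c) A run that starts from $\bar t(z_0)$ with $z_0\ne0$, and has all $\tau_l\le1$, is slow with $l_0=0$.

*Proof:* Put $q:=\|z\|^m$ and $w_i:=qf_i\cdot(3+2\beta t_i)^2$. As in Observation 3, append two *final* squaring groups $i_\pm$ with steady signals $\frac12-c_i(q\pm w_i)^2$, where $c_i>0$. State group $i$ receives the forms

$$\Lambda_1=\frac{t_{i_-}-1/2}{4c_i},\qquad\Lambda_2=\frac{t_{i_+}-1/2}{4c_i}.$$

At $\bar t(z)$ both are $O(q^2)$, and their difference is $qw_i$. All state groups use the same sufficiently small $\varepsilon$. The gates and the constants below do not depend on this $\varepsilon$.

At a fixed point, (7) forces $t=\bar t(z)$, by induction along the list. Since $f$ points inward, (6) then fixes the state groups exactly when $q^2f(z)=0$. This proves a).

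For b) and c) we discard finitely many iterations, so that the allocations are edge allocations and $\tau\le1$.

*Tracking by all gates.* Let $e_g:=|t_g-\bar t_g(z)|$. We have $\bar t_g=[(1-\tau\theta_g)\bar t_g+\tau\theta_g\Phi_g(\bar t)]_0^1$. Comparing this with (7) gives

$$e_g'\le(1-\tau\theta_{\min})e_g+\tau|\Phi_g(t)-\Phi_g(\bar t(z))|+|\bar t_g(z')-\bar t_g(z)|.\tag{11}$$

The middle term is $O(\tau\sum_{h<g}e_h)$. Let $E$ be a weighted sum of the $e_g$, where each weight is at least one and is large compared with the sum of all later weights. Then

$$E'\le(1-\tau\theta_{\min}/2)E+O(\|z'-z\|),\qquad\|z'-z\|=O\big(\varepsilon\tau(q^2+E)\big).$$

If $E>\sqrt\varepsilon q^2$, this gives $E'\le(1-\tau\theta_{\min}/4)E$. If that case persists forever, then $\|z\|^{2m}<E/\sqrt\varepsilon$ shows that the run is fast with $\kappa:=\theta_{\min}/(8m)$.

If $E\le\sqrt\varepsilon q^2$, then

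$$E'\le(1-\tau\theta_{\min}/4)\sqrt\varepsilon q^2,\qquad q'=(1+O(\varepsilon\tau))q.$$

Hence $E\le\sqrt\varepsilon q^2$ holds from then on. If $q=0$, the run rests at $\bar t(0)$ and is fast. Otherwise $q$ stays positive, which we assume for the rest of the proof.

*Sharper tracking by the final gates.* The gradient of (8) is $O(|t_h-t_{\tilde h}|)$. For a final gate this is $O(q)$ on the segment between $t$ and $\bar t(z)$, so the middle term of (11) is $O(\tau\sqrt\varepsilon q^3)$. The last term is $O(q\|z'-z\|)=O(\tau\varepsilon q^3)$. Therefore

$$e_g'/(q')^3\le(1-\tau\theta_{\min}/2)\,e_g/q^3+O(\tau\sqrt\varepsilon).$$

It follows that $e_g=O(\sqrt\varepsilon q^3)$ for all final gates from some iteration $l_0$ on. In case c) we start with $E=0$ and can take $l_0=0$.

*Motion of the state.* For $l\ge l_0$, state group $i$ has $\Lambda=qw_i+O(\sqrt\varepsilon q^3)$. It also has $x_1(2\beta x_3)=(3+2\beta t_i)^2+O(\varepsilon q^2)$. Before clipping, (6) thus reads

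$$z_{l+1}=z_l+(s_{l+1}-s_l)\big(f(z_l)+O(\sqrt\varepsilon q_l)\big),\qquad s_{l+1}-s_l:=\frac{8R\beta^2}{1+2\beta^2}\,\varepsilon\tau_lq_l^2.$$

Clipping could act only within $O(\varepsilon)$ of a face of $\mathcal Z$. By compactness, $f$ points inward there with a uniform margin, so clipping does not act. On each segment of the curve, $\|z(s)-z_l\|=O(\varepsilon q_l^2)$ and hence $q(z(s))=(1+O(\varepsilon))q_l>0$. This gives (9) and (10) for small $\varepsilon$.

Finally, $f(0)=0$ implies $\|\dot z\|=O(\|z\|)$. If the $s_l$ were bounded, $q_l$ would stay bounded away from zero. Their definition would then contradict $\sum_l\tau_l=\infty$. ■

### C. Real Formulation of the Diophantine Equation

Let $P$ be an integer polynomial in $2\nu$ variables of degree at most $D-2$, where $D\ge3$. We consider the set

$$\mathcal K:=\{k\in\mathbb N^\nu\mid P(k_1,\dots,k_\nu,2^{k_1},\dots,2^{k_\nu})=0\}.\tag{12}$$

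Introduce $d:=4\nu+2$ nonnegative real unknowns, collected in a vector $a$, and impose for $1\le i\le\nu$

$$\begin{gathered}6\le\alpha_0\le7,\qquad e^{\mathrm i\alpha_0}=1,\qquad2e^{-\chi_0}=1,\qquad P(\tilde k,\tilde n)=0,\\ \alpha_i=\alpha_0\tilde k_i,\qquad e^{\mathrm i\alpha_i}=1,\qquad\chi_i=\chi_0\tilde k_i,\qquad\tilde n_ie^{-\chi_i}=1.\end{gathered}\tag{13}$$

Each $k\in\mathcal K$ gives a solution $a(k)$ with $\alpha_0=2\pi$, $\chi_0=\log2$, $\tilde k=k$, and $\tilde n_i=2^{k_i}$.

Put $c_j:=\mathrm i$ if $a_j$ is one of $\alpha_0,\dots,\alpha_\nu$, and $c_j:=-1$ otherwise. Replace every exponential $e^{c_ja_j}$ in (13) by a complex variable $\zeta_j$. Let $\Theta(a,\zeta)$ be the sum of the resulting violations, counting real and imaginary parts by their absolute values. This is a max-polynomial. For $0<\rho\le1$, it has Lipschitz constant $O(\rho^{-D})$ on the set where $0\le a_j\le9/\rho$ and $|\zeta_j|\le3$.

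*Proposition 2:* Let $\rho$ be sufficiently small and $a\in[0,9/\rho]^d$. If $\Theta(a,(e^{c_ja_j})_j)\le3\rho^D$, then $\|a-a(k)\|=O(\rho)$ for some $k\in\mathcal K$.

*Proof:* Up to errors $O(\rho^D)$ we have $\alpha_0=2\pi$, $\chi_0=\log2$, and $\alpha_i=2\pi k_i$, where $k_i\in\mathbb N$ and $k_i=O(1/\rho)$. Hence $\tilde k_i=k_i+O(\rho^{D-1})$ and $\chi_i=k_i\log2+O(\rho^{D-1})$. It follows that $\tilde n_i=2^{k_i}(1+O(\rho^{D-1}))$. As $\tilde n_i\le9/\rho$, this means $\tilde n_i=2^{k_i}+O(\rho^{D-2})$. The gradient of $P$ is $O(\rho^{3-D})$ in this range. So the value of $P$ in (12) is an integer of size $O(\rho)$, and must be zero. ■

### D. Search Dynamics

The state is $z=(r,X_0,\dots,X_d,Z_1,\dots,Z_d)$ with $r$ real and all other entries complex. Thus $N=4d+3$. We set

$$R:=\tfrac1{10},\quad K:=2D+3,\quad M:=K(d+1)+1,\quad m:=2M+2,$$

as well as $\rho:=|r|/2$ and $\omega_j:=\rho^{K(j+1)}$. The max-polynomial field $f$ is

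$$\begin{aligned}\dot r&=-\rho^{2M}r,\\ \dot X_j&=(\rho^2-|X_j|^2+\mathrm i\omega_j)X_j,\\ \dot Z_j&=2c_j\rho^{K(j+1)-3}(\operatorname{Re}X_j)_+(-\operatorname{Im}X_j)_+Z_j\\&\quad+(-\operatorname{Re}X_j)_+(\rho-Z_j)-(|Z_j|^2-\rho^2)_+Z_j.\end{aligned}\tag{14}$$

The $X_j$ are oscillators with widely separated frequencies. For $j\ge1$, oscillator $j$ sweeps through candidate values of $a_j$, while $Z_j$ computes the corresponding exponential. Since $Z_j$ is reset in every turn, a wrong initial value is forgotten. Oscillator 0 will time the trigger.

The only zero of $f$ is the origin, since $f=0$ forces $r=0$, then $X_j=0$, and then $Z_j=0$. The field also points strictly inward on the boundary of $\mathcal Z$. This is clear for $r$. On a face belonging to $X_j$ or $Z_j$, the cubic damping term contributes at least $3R^3/4$ inward, the reset term does not point outward, and the remaining term is at most $3R^K$ in modulus.

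Let $W$ be one third of the largest modulus among all $X_j$ and $Z_j$, and let $V:=\max(\rho,W)\le1/20$. With $\delta:=(3N)^{-m}$ we have $\delta\|z\|^m\le V^m$. A *trajectory* is a Lipschitz curve $z:[0,\infty)\to\mathcal Z\setminus\{0\}$ with $\|\dot z-f(z)\|\le V^m$. Differential inequalities are understood almost everywhere.

Where $W\ge\rho$, (14) and $\operatorname{Re}c_j\le0$ give $\dot W\le-7W^3$ and $|\dot\rho|\le W^3$. Hence a trajectory cannot leave the *cone* $W\le\rho$, and it tends to the origin if it never enters the cone. In the cone,

$$-2\rho^{2M+1}\le\dot\rho\le-\tfrac12\rho^{2M+1}.\tag{15}$$

*Observation 4:* Every trajectory tends to the origin.

In the cone we use the variables $\xi_j:=X_j/\rho$ and $\zeta_j:=Z_j/\rho$, of modulus at most 3, and

$$a_j:=(\operatorname{Re}\xi_j)_+^2/\rho\in[0,9/\rho],\qquad\Omega_j:=2\omega_j\rho^{-1}(\operatorname{Re}\xi_j)_+(-\operatorname{Im}\xi_j)_+.$$

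Up to errors of modulus at most $7\rho^{2M}$,

$$\begin{aligned}\dot\xi_j&=\big(\rho^2(1-|\xi_j|^2)+\mathrm i\omega_j\big)\xi_j,\\ \dot\zeta_j&=c_j\Omega_j\zeta_j+\rho(-\operatorname{Re}\xi_j)_+(1-\zeta_j)-\rho^2(|\zeta_j|^2-1)_+\zeta_j.\end{aligned}\tag{16}$$

Oscillator $j$ is *running* if $|\xi_j|\ge1/4$. By (16), $|\xi_j|$ increases while it lies in $[1/8,1/2]$, so a running oscillator keeps running.

*Proposition 3:* Suppose that at time $\hat s$ a trajectory is in the cone, oscillator $j$ is running, and $\lambda:=\rho(\hat s)$ is sufficiently small. Put $S:=\lambda^{-M}$.

a) On $[\hat s+S,\hat s+4S]$,
$$\rho=\lambda(1+O(\lambda^M)),\qquad|\xi_j|=1+O(\lambda^{2M-2}),\qquad\dot\xi_j=\mathrm i\omega_j\xi_j+O(\lambda^{2M}).$$

b) If $j\ge1$, then $\zeta_j=e^{c_ja_j}+O(\lambda^{M-1})$ at all times in $[\hat s+2S,\hat s+4S]$ at which $\operatorname{Im}\xi_j<0$.

*Proof:* By (15), the estimate for $\rho$ holds on all of $[\hat s,\hat s+4S]$. By (16), $u:=\big||\xi_j|-1\big|$ satisfies $\dot u\le-\lambda^2u/4+O(\lambda^{2M})$. After time $S$ it is $O(\lambda^{2M-2})$, and a) follows. In particular, $\xi_j$ turns counterclockwise with period $O(\lambda^{-K(j+1)})=O(\lambda S)$.

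For b), go back to the latest earlier time at which $\arg\xi_j=\pi/2$. It lies after $\hat s+S$. Since then $\xi_j$ has avoided the open first quadrant, so a) and (15) give $\dot a_j=\Omega_j+O(\lambda^{2M-1})$.

Now put $u:=\zeta_j-e^{c_ja_j}$. As $a_j=0$ whenever $\operatorname{Re}\xi_j\le0$,

$$\dot u=c_j\Omega_ju-\rho(-\operatorname{Re}\xi_j)_+u-\rho^2(|\zeta_j|^2-1)_+\zeta_j+O(\lambda^{2M-1}).$$

The first term does not increase $|u|$, because $\operatorname{Re}c_j\le0$. Neither does the third, because $|e^{c_ja_j}|\le1$. During the passage through the second quadrant, the integral of $\rho(-\operatorname{Re}\xi_j)_+$ exceeds $1/\lambda$. Thus $|u|\le4e^{-1/\lambda}+O(S\lambda^{2M-1})=O(\lambda^{M-1})$. ■

The search reports through a *reset function* $\psi_{\rm r}:=-\operatorname{Re}X_0$ and a *set function*

$$\begin{aligned}\psi_{\rm s}:=\min\Big\{&\operatorname{Re}X_0-\frac\rho2,\quad4\rho^2-9W^2,\quad\min_{j\ge1}\Big(-\operatorname{Im}X_j-\frac\rho2\Big),\\&\sum_{j\ge1}(\operatorname{Re}X_j)_+^2-\frac{\rho^2}8,\quad\rho^{4D}-\rho^{3D}\Theta(a,\zeta)\Big\}.\end{aligned}\tag{17}$$

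The factor $\rho^{3D}$ clears the denominators of $a_j=(\operatorname{Re}X_j)_+^2/\rho^3$ and $\zeta_j=Z_j/\rho$. Hence both functions are max-polynomials on all of $\mathcal Z$. Both are nonpositive at the origin. In the cone, the fourth term in (17) equals $\rho^2(\rho\|a\|_1-1/8)$. It ensures that any fixed solution is eventually ignored.

Let $z_0$ be the point with $r=R$ and all $X_j$ and $Z_j$ equal to $R/2$.

*Proposition 4:*

a) If $\mathcal K$ is finite, then $\psi_{\rm s}\le-V^{4D}$ at all sufficiently late times along every trajectory.

b) Let $k\in\mathcal K$ be such that $\lambda:=1/(4\|a(k)\|_1)$ is sufficiently small, and put $\mu:=\lambda^{4D}/2$. Every trajectory from $z_0$ has three disjoint unit time intervals $I_1<I_2<I_3$ such that

- $V\le\lambda$ from one time unit before $I_1$ onward;
- $\psi_{\rm r}\ge\mu$ on $I_1$, and $\psi_{\rm s}\le-\mu$ from the start of $I_1$ to the end of $I_2$;
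- $\psi_{\rm s}\ge\mu$ on $I_3$, and $\psi_{\rm r}\le-\mu$ from the start of $I_2$ to the end of $I_3$.

*Proof:* a) Outside the cone, the second term in (17) is at most $-5V^2$. So suppose that the trajectory enters the cone and that $\psi_{\rm s}>-\rho^{4D}$ at arbitrarily late times. At such times the third term gives $\operatorname{Im}\xi_j<-1/4$ for all $j\ge1$. Hence these oscillators are eventually running.

The map $\hat s\mapsto\hat s+2\rho(\hat s)^{-M}$ is continuous, increasing, and unbounded. Therefore Proposition 3 b) applies at all sufficiently late times of this kind. The last term in (17) gives $\Theta(a,\zeta)<2\rho^D$, and so

$$\Theta(a,(e^{c_ja_j})_j)\le2\rho^D+O(\rho^{M-1-D})\le3\rho^D.$$

By Proposition 2, $a$ is within $O(\rho)$ of some $a(k)$. The fourth term gives $\|a\|_1\ge1/(9\rho)$, which tends to infinity. Thus $\mathcal K$ is infinite.

b) The trajectory starts in the cone with all oscillators running. By (15), there is a time $\hat s$ with $\rho(\hat s)=\lambda$, and $V\le\lambda$ afterwards. Put $S_j:=\lambda^{-K(j+1)-1}$, so that $S_d=S$. We choose nested intervals for $j=d,\dots,1$, beginning with $[\hat s+2S,\hat s+4S]$.

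Suppose that the current interval has length $2S_j$. During its first half, $\xi_j$ traverses the fourth quadrant, while $a_j$ moves from 0 to more than $1/(2\lambda)$. At some time during this passage, $a_j=a_j(k)\le1/(4\lambda)$. Then $0\le\operatorname{Re}\xi_j\le1/2$, so $\operatorname{Im}\xi_j\le-0.8$. Take the following $2S_{j-1}$ time units as the next interval. On it, $\xi_j$ changes by $O(\lambda^{K-1})$ and $a_j$ by $O(\lambda^{K-2})=O(\lambda^{2D+1})$.

We end with an interval of length $2S_0$. On it, for all $j\ge1$,

$$a_j=a_j(k)+O(\lambda^{2D+1}),\qquad\operatorname{Im}\xi_j\le-\tfrac34,\qquad\zeta_j=e^{c_ja_j(k)}+O(\lambda^{2D+1}),$$

where the last estimate uses Proposition 3 b). Hence $\Theta=O(\lambda^{D+1})$, $\rho\|a\|_1=1/4+O(\lambda)$, and $3W=\rho(1+O(\lambda))$. So all terms in (17) except the first are at least $\mu$.

Within this interval, $\xi_0$ traverses the lower half-plane. Along this passage, center $I_1,I_2,I_3$ at the times at which $\cos\arg\xi_0$ equals $-3/4$, $1/4$, and $3/4$. Since $\xi_0$ moves by $O(\lambda^K)$ per unit time, the claimed inequalities follow. ■

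### E. A Trigger Made of Two Groups

Let $b_{\rm s}$ and $b_{\rm r}$ be the signals of two linear gates whose targets at $\bar t(z)$ are $\psi_{\rm s}(z)$ and $\psi_{\rm r}(z)$. Apply Proposition 1 to (14) with these gates, and call the resulting network the *core*.

We add two linear groups with signals $y$ and $v$, which do not disturb the core. By (6), we can choose them so that

$$\begin{aligned}y'&=[y+64\tau\theta_y(y-8v-8b_{\rm r}+b_{\rm s})]_0^1,\\v'&=[v+\tau\theta_v(y-v-b_{\rm r})]_0^1,\end{aligned}\tag{18}$$

where $\theta_y,\theta_v\in[\gamma,2\gamma]$ and $0<\gamma\le\min(\kappa,1)/6$.

*Proposition 5:* Consider a run of edge allocations with $\tau_l\le1$.

a) If $b_{\rm s}\le v/2$ for all large $l$, then $(y,v)\to0$. The same holds if $b_{\rm s},b_{\rm r}\le Ce^{-\kappa T_l}$ for some $C$.

b) Let $0<\mu\le1$. If $b_{\rm s}=0$ and $b_{\rm r}\ge\mu$ over consecutive iterations of total step-size at least $7/(\gamma\mu)$, then $(y,v)$ becomes exactly zero. It stays zero as long as $b_{\rm s}=0$.

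c) Suppose that consecutive iterations begin with $(y,v)=0$, have $b_{\rm r}=0$ throughout, and satisfy $\sum\tau b_{\rm s}\ge1/\gamma$. Then one of them produces $y=1$.

*Proof:* Assume first that $b_{\rm s}\le v/2$. If $y=0$, then

$$y'=0,\qquad v'\le\big(v-\tau\gamma(v+b_{\rm r})\big)_+.\tag{19}$$

The update of $v$ is never clipped from above. Hence, if $y'>0$,

$$\begin{aligned}(y'-192v')-(y-192v)&\le64\tau\gamma(-y-2v-2b_{\rm r}+2b_{\rm s})\\&\le-64\tau\gamma(y+v+b_{\rm r}).\end{aligned}\tag{20}$$

Since $y-192v\in[-192,1]$, these two estimates prove b).

For the first claim in a), either $y$ reaches zero and (19) applies, or (20) gives $\sum_l\tau_l(y_l+v_l)<\infty$. We then use the fact that a nonnegative sequence $u_l$ with increments $O(\tau_l)$ and $\sum_l\tau_lu_l<\infty$ tends to zero. Indeed, its lower limit is zero, and each descent from a level $2c$ to the level $c$ adds a fixed positive amount to the sum.

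For the second claim, put $\hat b_l:=Ce^{-\kappa T_l}$. If $v_l\ge2\hat b_l$ for some $l$, then

$$v_{l+1}\ge(1-3\gamma\tau_l)v_l\ge e^{-\kappa\tau_l}v_l\ge2\hat b_{l+1}.$$

So the inequality persists, and the first claim applies. Otherwise $v_l<2\hat b_l$ for all $l$, and $v\to0$. As $\sum_l\tau_l\hat b_l<\infty$, summing $v'-v\ge\tau\gamma(y-2v-2b_{\rm r})$ gives $\sum_l\tau_ly_l<\infty$. Thus $y\to0$.

For c), suppose that $y\ge16v$, $b_{\rm r}=0$, and $y'<1$. Then $y'\ge y+\tau\gamma(32y+64b_{\rm s})$ and $v'\le v+2\tau\gamma y$. So $y-16v$ increases by at least $64\tau\gamma b_{\rm s}$. It starts at zero and cannot exceed one, which proves the claim. ■

### F. Main Result

*Theorem 1:* From a rational $\eta\in(0,1]$ and the polynomial $P$ in (12), one can compute an $\eta$-weak network, rational allocations $p^*,p_0\in\mathcal Q$, a designated user, and an integer $k_0$ with the following properties.

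a) The allocation $p^*$ is the only solution of (3). It gives zero power to the designated user.

b) If $\mathcal K$ is finite, every run of (4) converges to $p^*$.

c) Consider any run from $p_0$ with all $\tau_l\le1$. For each $k\in\mathcal K$ with $\|k\|_1\ge k_0$, there are iterations $l_2>l_1\ge\|k\|_1$ such that the designated user has power 0 at $l_1$ and power 1 at $l_2$. In particular, the run does not converge if $\mathcal K$ is infinite.

The number of users is bounded in terms of $\nu$ and $D$ alone.

*Proof:* The network consists of the core and the trigger, and the designated user is the one with power $y$. It is $\eta$-weak by Observation 2. The number of gates depends on the number of operations in (14) and (17), and not on the sizes of the coefficients or on $\eta$.

a) By Proposition 1 a), the core has the single fixed point $\bar t(0)$, at which $b_{\rm s}=b_{\rm r}=0$. The second line of (18) then forces $v=y$, and the first forces $y=0$. Conversely, this allocation is fixed.

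b) If the run of the core is fast, the core converges, and Proposition 5 a) gives $(y,v)\to0$. If it is slow, its curve is a trajectory, and the core converges by Observation 4 and (10). By Proposition 4 a) and (10), the target of $b_{\rm s}$ is eventually at most $-V^{4D}+V^m\le-V^m$. Hence

$$b_{\rm s}'\le(b_{\rm s}-\tau\theta_{\min}V^m)_+.$$

Again by (10), $\sum_l\tau_lV(z_l)^m\ge\sum_l(s_{l+1}-s_l)=\infty$. So $b_{\rm s}$ is eventually exactly zero, and Proposition 5 a) applies.

c) Let $p_0$ be the edge allocation with core signals $\bar t(z_0)$ and $y=v=0$. By Proposition 1 c), the run yields a trajectory from $z_0$. Since $\lambda\le1/(4\|k\|_1)$, Proposition 4 b) applies when $\|k\|_1$ is large.

By (10), the iterations whose times $s_l$ lie in one half of $I_1$, $I_2$, or $I_3$ have total step-size at least $\lambda^{-m}/3$. From $I_1$ onward, the targets of $b_{\rm s}$ and $b_{\rm r}$ differ from $\psi_{\rm s}$ and $\psi_{\rm r}$ by at most $\lambda^m\le\mu/2$.

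By (7), a gate whose target stays at most $-\mu/2$ reaches zero within total step-size $O(1/\mu)$ and remains there. A gate whose target stays at least $\mu/2$ reaches $[\mu/4,1]$ within total step-size $O(1/\mu)$ and remains there. Since $m>4D$, the available total $\lambda^{-m}/3$ exceeds any fixed multiple of $1/\mu$ once $\|k\|_1\ge k_0$, for a computable $k_0$. The following therefore happens in order.

1. In the second half of $I_1$ we have $b_{\rm s}=0$ and $b_{\rm r}\ge\mu/4$. By Proposition 5 b), $(y,v)$ becomes zero.
2. Both $b_{\rm s}$ and $(y,v)$ stay zero up to the last iteration $l_1$ in $I_2$. By then $b_{\rm r}=0$.
3. The signal $b_{\rm r}$ stays zero until the end of $I_3$, and $b_{\rm s}\ge\mu/4$ in the second half of $I_3$. By Proposition 5 c), $y=1$ at some iteration $l_2>l_1$.

As all steps are at most one, $l_1\ge\lambda^{-m}/3\ge\|k\|_1$. ■

*Remark 2:* The precoder is essential. On a single carrier without precoder coupling, every user reaches full power after finitely many iterations, whatever the crosstalk.

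*Remark 3:* Theorem 1 concerns the exact iteration (4) in the worst case, and says nothing about typical cables. The networks are large, and their third users have a signal-to-noise ratio below $\beta$. In case b), $p^*$ attracts every run but is not Lyapunov stable, because the trigger amplifies arbitrarily small perturbations.

## V. Consequences

We use Matiyasevich's single-fold representation theorem [17], [18] in the following form. For every recursively enumerable set $\mathcal W\subseteq\mathbb N^j$, there is an integer polynomial $P$ such that

$$P(w,k_1,\dots,k_\nu,2^{k_1},\dots,2^{k_\nu})=0$$

has exactly one solution $k\in\mathbb N^\nu$ if $w\in\mathcal W$, and none otherwise. Versions with compound exponents of 2 reduce to this one by naming each exponent with a new unknown.

### A. Limits of Convergence Criteria

Call a network *convergent* if all its runs converge.

*Corollary 1:* There is a constant $U_0$ such that, for every rational $\eta\in(0,1]$, the following holds for $\eta$-weak networks with at most $U_0$ users and a unique, explicitly given VI solution $p^*$.

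a) Deciding whether a network is convergent is $\Sigma_2$-hard. The same holds for convergence of the single run with $\tau_l=1/\sqrt{l+1}$ from a given rational allocation. In particular, no sound algorithmic test certifies all convergent networks, and none certifies all nonconvergent ones.

b) No algorithm, given a convergent network and a rational $p_0$, always outputs an $l^*$ such that the run with $\tau_l=1/\sqrt{l+1}$ satisfies $\|p_l-p^*\|_\infty<1$ for all $l\ge l^*$.

*Proof:* a) Represent the set of pairs $(e,w)$ for which Turing machine $e$ halts on input $w$. Fix $e$ and treat $w$ as a further unknown. Then $\mathcal K$ is finite exactly when machine $e$ halts on finitely many inputs. This property is $\Sigma_2$-complete [19], so neither it nor its negation is recursively enumerable. Only the coefficients of the polynomial depend on $e$. Theorem 1 thus gives a reduction with a bounded number of users.

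b) Represent the halting set and fix its parameter. Now $|\mathcal K|\le1$, so the network is always convergent. By Theorem 1 c), any $k\in\mathcal K$ satisfies $\|k\|_1<\max(k_0,l^*)$. A finite search would then decide the halting problem. ■

The level $\Sigma_2$ is exact for the two cases of Theorem 1. With $\tau_l=1/\sqrt{l+1}$ the iterates from $p_0$ are computable algebraic numbers. Hence the statement that the designated user has full power only finitely often is itself in $\Sigma_2$.

As an example, apply the representation theorem to the twin primes, again treating $w$ as an unknown. The result is a network that satisfies [1, (18)], has a unique VI solution, and is convergent if and only if the twin prime conjecture is false.

### B. Solution Sets of the VI

Without precoder coupling, the equilibria of the waterfilling game are described by a linear complementarity problem [3] and form a finite union of polyhedra. Proposition 1 shows that arbitrarily weak coupling removes this structure. The statement is analogous to Datta's universality theorem for Nash equilibria [20].

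*Corollary 2:* Let $\mathcal S=\bigcup_i\{z\in\mathbb R^N\mid P_{ij}(z)\ge0\ \forall j\}$ be given by finitely many rational polynomials. If $\mathcal S$ is compact and contains a rational point, then for every rational $\eta\in(0,1]$ an affine map takes the VI solution set of some $\eta$-weak network homeomorphically onto $\mathcal S$.

*Proof:* Translate $\mathcal S$ and choose $R$ so that $0\in\mathcal S\subset(-R,R)^N$. The field $f(z):=-z\cdot\min_i\sum_j(-P_{ij}(z))_+$ points strictly inward on the boundary and vanishes exactly on $\mathcal S$. Apply Proposition 1 a). ■

## VI. Conclusions

Arbitrarily weak precoder coupling and crosstalk suffice to make the exact projected gradient algorithm of [1] search for the solutions of an exponential Diophantine equation. Its convergence is consequently $\Sigma_2$-hard to decide, even when the VI solution is unique and known and the number of users is bounded. No positive threshold on the crosstalk sums guarantees convergence. Every sound computable criterion, even one that uses all noise levels, masks, and precoders, must leave some convergent networks uncertified. We have not determined the smallest number of users for which this happens, or whether groups of two users suffice.
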